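# On the Size and Accuracy of Semidefinite Relaxations of Box Constrained Total Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study total least squares over a set $X$ with $\{0,1\}^n\subseteq X\subseteq\mathbb R^n_+$, such as the box $[0,u]^n$ with $u\ge1$. We consider all semidefinite relaxations whose feasible set is independent of the data, allowing arbitrary auxiliary variables. Every such relaxation of size $R$ underestimates the optimal value of some instance by a factor of at least $\sqrt n/(\ln nR)^{1/2+o(1)}$. For these boxes, products of the linear constraints achieve the factor $\sqrt{n+1}$, and for fixed $0<\gamma<1/2$ the least size that achieves the factor $n^\gamma$ is $\exp(n^{1-2\gamma+o(1)})$. No complexity assumption is used.

## 1. Introduction

The subject of this paper is the regularized total least squares problem

$$\text{(RTLS)}\qquad \inf\left\{\frac{\|Ax-b\|^2}{\|x\|^2+1}:x\in X\right\},$$

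where the admissible set satisfies

$$\{0,1\}^n\subseteq X\subseteq\mathbb R^n_+. \tag{1}$$

The main example is the box $[0,u]^n$, $u\ge1$, which Beck and Teboulle [4] proposed for images with bounded pixel values. They derived a semidefinite relaxation (SDR) by homogenization and noticed that its quality depends on how the constraints are written. In particular, they proved that one quadratic inequality models a two-sided linear constraint at least as well as two linear inequalities do. This leaves a basic question: how good is the *best* model of the box, and how much can be gained by enlarging it?

We answer this question in the worst case, for all semidefinite relaxations whose feasible set does not depend on $(A,b)$. Say that a relaxation has factor $\Gamma$ if its value is always at least $\mathrm{val(RTLS)}/\Gamma$. Our main result, Theorem 4.4, is that under (1) every such relaxation of size $R$ satisfies

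$$\Gamma\ \ge\ \sqrt{n/L}\;e^{-C\sqrt{\ln L}},\qquad L=\ln(8nR),$$

with an absolute constant $C$. Section 5 gives nearly matching relaxations for the box. For fixed $0<\gamma<1/2$, size $\exp(n^{1-2\gamma+o(1)})$ is therefore necessary and sufficient for the factor $n^\gamma$. Among relaxations of polynomial size, the SDR of [4] applied to products of the linear constraints is optimal up to $(\ln n)^{1/2+o(1)}$.

The main tool is proved in Section 3. Take a function of independent random rows whose values are positive semidefinite matrices of bounded trace. After averaging over random erasures of rows, it can be approximated by a low degree function that is *still positive semidefinite*. The error is almost exponentially small in the degree and does not depend on the order of the matrices.

**Notation.** $\mathbb S^r_+$ is the cone of positive semidefinite matrices of order $r$, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is the all-ones vector. The optimal value of a problem (P) is $\mathrm{val(P)}$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

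## 2. Background, Problem Formulation and Examples

### 2.1. Background

Over a single ellipsoid, (RTLS) has an exact semidefinite formulation under a mild condition [3]; see [16] for a two-sided quadratic constraint. Linear constraints behave differently. The copositive cone of order at least five has no exact semidefinite lift [6], and gaps for box constrained quadratic programs survive certain families of cuts [19]. These results do not say how well a general relaxation of a given size can approximate.

For linear relaxations of combinatorial problems, strong approximation lower bounds appear in [8, 13]. The closest semidefinite result known to us is that of Lee, Raghavendra and Steurer [14]. They proved the bound $2^{\Omega(n^{2/13})}$ for exact lifts of the correlation polytope, and constant factor lower bounds for polynomial size relaxations of constraint satisfaction problems. We follow their plan of replacing a semidefinite factorization by low degree squares, but construct the squares differently.

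The linear functional against which we test these squares is the pseudo-calibration of [2], which was used against linear formulations in [10]. Its norm is estimated by a low degree calculation for a negatively spiked Wishart model, as in [1, 11]. The tradeoff that we obtain parallels the one predicted in [11] for sparse principal components.

### 2.2. Problem Formulation

For $x\in\mathbb R^n$ put

$$w=\begin{pmatrix}x\\1\end{pmatrix},\qquad W(x)=\frac{ww^T}{\|w\|^2},\qquad M=(A,\,-b)^T(A,\,-b).$$

The objective of (RTLS) equals $\mathrm{Tr}(MW(x))$.

**Definition 2.1.** A *semidefinite relaxation of size $R$* for $X$ is a set

$$\mathcal K=\{\pi(Z):Z\in\mathcal A\cap\mathbb S^R_+\}$$

that contains $W(x)$ for every $x\in X$. Here $\mathcal A$ is an affine subspace and $\pi$ is an affine map. The relaxation has *factor* $\Gamma>0$ if

$$\mathrm{val(RTLS)}\le\Gamma\cdot\inf_{W\in\mathcal K}\mathrm{Tr}(MW)\qquad\text{for all }(A,b).$$

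Several matrix inequalities are counted by the sum of their orders. A linear inequality counts as one, and linear equations are free. The set $\mathcal K$ may depend on $X$ in any way and need not be efficiently constructible, but the data enter only through the objective. Taking $M=I$ shows that $\Gamma\ge1$.

### 2.3. Examples

1. **Quadratic representations.** If $X$ is described by $p$ quadratic inequalities, the SDR of [4] is a relaxation of size $n+1+p$.

2. **Moment relaxations.** Level $d$ of the moment hierarchy for the box, normalized so that $\|x\|^2+1$ has moment one, is a relaxation of size at most $(2n+1)(n+1)^d$.

3. **The representation $x_i(x_i-u)\le0$.** Let $X=[0,u]^2$, $u\ge1$, and $\|Ax-b\|^2=(x_1+x_2)^2+1$. Then $\mathrm{val(RTLS)}=1$. With $v=(1,-1,0)^T$, the matrix $(\mathbf 1\mathbf 1^T+(u-1)vv^T)/(2u+1)$ is feasible for the SDR and has value $5/(2u+1)$. So this representation has no factor that depends on $n$ alone.

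## 3. Erasure of Rows and Positive Approximation

### 3.1. The Erasure Operator

Let $Y$ be an $n\times n$ matrix with independent rows $Y_i$. We say that $Y$ is at *level* $\theta$ if each row is standard Gaussian with probability $\theta$ and zero otherwise. All levels lie in $(0,1/2]$.

Every function of $Y$ is assigned a level, at which its expectations are taken. For matrix valued $\Phi$ write $\|\Phi\|_p=(\mathbb E\|\Phi(Y)\|_F^p)^{1/p}$ and $\|\Phi\|=\|\Phi\|_2$.

We use the orthogonal Efron–Stein decomposition $\Phi=\sum_{V\subseteq\{1,\dots,n\}}\Phi_V$. The component $\Phi_V$ depends only on the rows in $V$ and has mean zero in each of them. The sums over $|V|\le d$ and $|V|>d$ are denoted by $\Phi^{\le d}$ and $\Phi^{>d}$. We say that $\Phi$ has *degree* at most $d$ if $\Phi^{>d}=0$. Equivalently, it is a sum of functions of at most $d$ rows each.

We need a theorem of Bourgain [7] (see also [17, Chapter 10]): there is an absolute constant $C_0\ge1$ such that, on every product probability space,

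$$\|\Phi^{\le d}\|_8\le C_0^d\|\Phi\|_8. \tag{2}$$

The matrix valued case follows from the scalar case by pairing $\Phi$ with an independent Gaussian matrix and averaging eighth powers. Fix

$$s_*=24(2+\ln(2C_0))\ge48,\qquad C_1=20\ln(1+e^{s_*/2}).$$

For $s>0$, let $\varepsilon_1,\dots,\varepsilon_n\in\{0,1\}$ be independent with mean $e^{-s}$, and let $\varepsilon Y$ have rows $\varepsilon_iY_i$. Define

$$(T_s\Phi)(Y)=\mathbb E_\varepsilon\Phi(\varepsilon Y).$$

If $\Phi$ is at level $\theta$, then $T_s\Phi$ is assigned level $\theta e^s$. With this convention $T_s$ preserves means and does not increase norms. Also $T_sT_t=T_{s+t}$.

**Lemma 3.1.** *If $f$ is a scalar function of one row with mean zero, then*

$$(1-e^{-s})\|f\|^2\le\|f\|^2-\|T_sf\|^2\le2s\|f\|^2.$$

**Proof.** Let $f$ be at level $\theta$, and let $m_1,m_2$ be the first two Gaussian moments of $f-f(0)$. Then

$$\|f\|^2=\theta m_2-\theta^2m_1^2,\qquad \|T_sf\|^2=e^{-s}\theta m_2-\theta^2m_1^2.$$

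The difference is $(1-e^{-s})\theta m_2$, and $\theta m_2/2\le\|f\|^2\le\theta m_2$. □

Since $T_s$ acts separately on each row, it follows that

$$(T_s\Phi)_V=T_s(\Phi_V),\qquad \|T_s\Phi_V\|^2\le e^{-s|V|}\|\Phi_V\|^2. \tag{3}$$

### 3.2. Two Ways of Splitting a Positive Function

Call $F$ *positive* if it is bounded and measurable with values in $\mathbb S^r_+$. Put

$$\mathrm{mass}(F)=\mathbb E\,\mathrm{Tr}F,\qquad \mathrm{cost}(F)=\big(\mathrm{mass}(F)\,\|F\|\big)^{1/2}.$$

For positive functions, both the mass and the norm are monotone in the pointwise semidefinite order. Each is at least $\mathbb E\|F(Y)\|_F$, and hence so is the cost. Note also that $\mathrm{mass}(\Phi^T\Phi)=\|\Phi\|^2$.

The first splitting removes a square and leaves a positive remainder of smaller norm.

**Lemma 3.2.** *Let $F$ be positive and $\Phi=T_s(F^{1/2})$. Then $F'=T_sF-\Phi^2$ is positive and $\|F'\|\le2^{-1/2}\|F\|$.*

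**Proof.** For $P,P'\succeq0$ we have

$$\|(P-P')^2\|_F\le\|P^2-P'^2\|_F,$$

a special case of the inequality in [5]. Indeed, if $v$ is a unit eigenvector of $P-P'$ with eigenvalue $\lambda$, then

$$|v^T(P^2-P'^2)v|=|\lambda|\,v^T(P+P')v\ge\lambda^2,$$

and it remains to square and sum over an orthonormal eigenbasis.

Now fix $Y$ and let $P,P'$ be independent copies of $F(\varepsilon Y)^{1/2}$. Then $F'(Y)=\frac12\mathbb E(P-P')^2\succeq0$, and

$$\|F'(Y)\|_F^2\le\tfrac14\mathbb E\|P^2-P'^2\|_F^2\le\tfrac12\mathbb E_\varepsilon\|F(\varepsilon Y)\|_F^2.$$

Averaging over $Y$ proves the lemma. □

The second splitting makes the high degree part of a square's factor decay faster, and leaves a positive remainder of small mass.

**Lemma 3.3.** *Let $\Phi$ be a bounded function whose values are matrices with $r$ columns.*

*(i) For $s>0$, we have $T_s(\Phi^T\Phi)=\Psi^T\Psi$ for some $\Psi$ with $\|\Psi^{>d}\|\le\|\Phi^{>d}\|$ for all $d$.*

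*(ii) For $0<s\le s_*$ and $d>0$, we have $T_s(\Phi^T\Phi)=\Psi^T\Psi+F'$ for some $\Psi$ and some positive $F'$ with*

$$\mathrm{mass}(F')\le e^{-sd}\|\Phi\|^2+\|\Phi^{>d}\|^2,$$

$$\|\Psi^{>d'}\|^2\le e^{-sd'/4}\|\Phi\|^2\qquad\text{for all }d'\ge C_1d.$$

**Proof.** Let $\chi_U(\varepsilon)$ be the product of the standardized variables $\varepsilon_i$, $i\in U$. Expand $\Phi(\varepsilon Y)$ in this orthonormal basis:

$$\Phi(\varepsilon Y)=\sum_U\chi_U(\varepsilon)\Phi^U(Y),\qquad\text{so that}\qquad T_s(\Phi^T\Phi)=\sum_U(\Phi^U)^T\Phi^U.$$

The function $\Phi_V(\varepsilon Y)$ depends only on the pairs $(\varepsilon_i,Y_i)$ with $i\in V$, and has mean zero in each pair. It is therefore the sum of the orthogonal terms $\chi_U\cdot(\Phi^U)_{V'}$ with $U\cup V'=V$. Since $V'\subseteq V$, stacking all the $\Phi^U$ vertically proves (i).

For a mean zero function $f$ of one row, the part of $f(\varepsilon Y)$ with $U\ne\emptyset$ has squared norm $\|f\|^2-\|T_sf\|^2$. Multiply this part by $\sqrt\lambda$. By Lemma 3.1, the resulting linear map on mean zero functions has squared norm at most $a(\lambda)$, where

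$$a(2)=e^{2s},\qquad a(\lambda_0)=e^{-s}+\lambda_0(1-e^{-s})=e^{-s/2}\quad\text{for }\lambda_0=\frac1{1+e^{s/2}}.$$

Operator norms multiply under tensor products. Hence, for $\lambda\in\{2,\lambda_0\}$,

$$\sum_{U\cup V'=V}\lambda^{|U|}\|(\Phi^U)_{V'}\|^2\le a(\lambda)^{|V|}\|\Phi_V\|^2. \tag{4}$$

Let $\Psi$ stack the $\Phi^U$ with $|U|\le5sd$, and let $F'$ be the sum of the remaining squares. The sets $V$ with $|V|>d$ contribute at most $\|\Phi^{>d}\|^2$ to $\mathrm{mass}(F')$. By (4) with $\lambda=2$, the other sets contribute at most $2^{-5sd}e^{2sd}\|\Phi\|^2\le e^{-sd}\|\Phi\|^2$.

By (4) with $\lambda=\lambda_0$,

$$\|\Psi^{>d'}\|^2\le\lambda_0^{-5sd}e^{-sd'/2}\|\Phi\|^2.$$

Finally, $\lambda_0^{-5sd}\le e^{sd'/4}$ when $d'\ge C_1d$. □

### 3.3. Approximation by Positive Functions of Low Degree

**Theorem 3.4.** *Let $J\ge2$, and let $F$ be a positive function at level $\theta\le e^{-3s_*}/2$ with $\mathrm{Tr}F\le1$ everywhere. There is a positive function $Q$ of degree at most $Je^{C\sqrt{\ln J}}$ such that*

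$$\|T_{3s_*}F-Q\|\le e^{-J}.$$

*The constant $C$ does not depend on $n$, $r$ or $\theta$.*

**Proof.** Let $h$ be the least positive integer with $\Lambda:=2^{h^2}\ge20(J+2)$. Put $\beta=2^h$, so that $\Lambda=\beta^h$. For $0\le i\le h$ put

$$s_i=\beta^is_*/\Lambda,\qquad d_i=C_1^i\beta\Lambda,\qquad t_i=1+\beta+\dots+\beta^i\le2\beta^i.$$

*Step 1: one pass.* Let $G$ be positive. Lemma 3.2 gives

$$T_{s_0}G=\Phi_0^T\Phi_0+G_0.$$

For $i=1,\dots,h$, Lemma 3.3(ii) with $(s,d)=(s_i,d_{i-1})$ gives

$$T_{s_i}(\Phi_{i-1}^T\Phi_{i-1})=\Phi_i^T\Phi_i+G_i.$$

Both $\Phi_i^T\Phi_i$ and $G_i$ are dominated by $T_{t_is_0}G$. Hence $\|\Phi_i\|^2$ and $\mathrm{mass}(G_i)$ are at most $\mathrm{mass}(G)$, and $\|G_i\|\le\|G\|$. Using (3) for $i=0$ and Lemma 3.3 for $i\ge1$,

$$\|\Phi_i^{>d}\|^2\le e^{-s_id/4}\,\mathrm{mass}(G)\qquad(d\ge d_i). \tag{5}$$

For $i\ge1$ we have $s_{i-1}d_{i-1}\ge48\beta^i$. So (5) and Lemma 3.3 yield $\mathrm{mass}(G_i)\le2e^{-12\beta^i}\mathrm{mass}(G)$. Lemma 3.2 yields $\mathrm{cost}(G_0)\le2^{-1/4}\mathrm{cost}(G)$. Therefore

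$$\sum_{i=0}^he^{t_i/10}\mathrm{cost}(G_i)\le\Big(2^{-1/4}e^{1/10}+\sqrt2\sum_{i\ge1}e^{-5\beta^i}\Big)\mathrm{cost}(G)\le\mathrm{cost}(G). \tag{6}$$

*Step 2: repeating the pass on the remainders.* We keep a list of pairs $(G,t)$, each marked open or closed, such that

$$T_{3s_*}F=\sum_{(G,t)}T_{(3\Lambda-t)s_0}G. \tag{7}$$

Initially the list holds the open pair $(F,0)$. For $t=0,1,\dots,\Lambda-1$ in turn, apply Step 1 to every open pair $(G,t)$. Replace it by the open pairs $(G_i,t+t_i)$, $0\le i\le h$, and the closed pair $(\Phi_h^T\Phi_h,t+t_h)$. This preserves (7), and all times stay below $3\Lambda$.

By (6), the sum of $e^{t/10}\mathrm{cost}(G)$ over the open pairs never increases, and it starts at $\mathrm{cost}(F)\le1$. At the end all open pairs have $t\ge\Lambda$. Their total contribution $E$ to (7) thus satisfies $\mathbb E\|E(Y)\|_F\le e^{-\Lambda/10}$. Since $\|E(Y)\|_F\le\mathrm{Tr}E(Y)\le1$, we get

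$$\|E\|\le e^{-\Lambda/20}. \tag{8}$$

By (7), the pairs processed at any one time $t$ have total mass at most one. So all processed pairs have total mass at most $\Lambda$. Apply Lemma 3.3(i) to the closed pairs and stack the resulting factors into one function $\Phi$. With $d=\lceil d_h\rceil\ge\Lambda$, inequality (5) gives

$$T_{3s_*}F=\Phi^T\Phi+E,\qquad \|\Phi(Y)\|_F\le1,\qquad \|\Phi^{>d}\|^2\le\Lambda e^{-s_*d/4}.$$

*Step 3: truncation.* Put $\Delta=\Phi^{>d}$. By (2), $\|\Delta\|_8\le(2C_0)^d$. Hölder's inequality and the choice of $s_*$ give

$$\|\Delta\|_4\le\|\Delta\|_2^{1/3}\|\Delta\|_8^{2/3}\le\Lambda^{1/6}e^{-2d}\le e^{-\Lambda}.$$

The function $Q=(\Phi^{\le d})^T\Phi^{\le d}$ is positive and has degree at most $2d$. Pointwise,

$$\|\Phi^T\Phi-Q\|_F\le2\|\Delta\|_F+\|\Delta\|_F^2.$$

Together with (8), this gives $\|T_{3s_*}F-Q\|\le4e^{-\Lambda/20}\le e^{-J}$.

Finally, $h=O(\sqrt{\ln J})$ and $\Lambda\le20\cdot4^h(J+2)$. Hence $2d=2\lceil(2C_1)^h\Lambda\rceil\le Je^{C\sqrt{\ln J}}$. □

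## 4. A Lower Bound for Every Semidefinite Relaxation

### 4.1. Factorization

The next lemma is the standard factorization theorem [12], with a rescaling in the spirit of [9].

**Lemma 4.1.** *Let $\mathcal K$ be a relaxation of size $R$ for $X$, and let $X_0\subseteq X$ be finite and nonempty. There are $r\le R+1$ and matrices $B(x)\in\mathbb S^r_+$, $x\in X_0$, with $\mathrm{Tr}B(x)\le r$ and the following property. For every affine function $\varphi\ge0$ on $\mathcal K$ there is $F\succeq0$ with*

$$\varphi(W(x))=\mathrm{Tr}(FB(x))\quad(x\in X_0),\qquad \mathrm{Tr}F\le\max_{x\in X_0}\varphi(W(x)).$$

*The matrix $F$ can be chosen as a Borel function of $\varphi$.*

**Proof.** Pass to the smallest face of $\mathbb S^R_+$ containing $\mathcal A\cap\mathbb S^R_+$, so that Slater's condition holds. By duality, $\varphi(\pi(Z))=\mathrm{Tr}(F_0Z)+a$ on $\mathcal A$, for some $F_0\succeq0$ and $a\ge0$. Choose a feasible preimage $Z(x)$ of $W(x)$, and set $B(x)=\mathrm{diag}(Z(x),1)$ and $F=\mathrm{diag}(F_0,a)$.

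Compress all these matrices to the sum of the ranges of the $B(x)$. Let $\bar B$ maximize the determinant on their convex hull. After a congruence of the $B(x)$, and the dual congruence of $F$, we may assume $\bar B=I$. First order optimality gives $\mathrm{Tr}B(x)\le r$. Moreover, $\mathrm{Tr}F=\mathrm{Tr}(F\bar B)$ is a convex combination of the values $\varphi(W(x))$.

Choosing the solution $F\succeq0$ of least Frobenius norm makes the choice Borel. □

### 4.2. A Family of Random Instances

Fix the levels $\theta_1=1/16$ and $\theta_0=e^{-3s_*}\theta_1$. The following estimate is of Kashin type, and we prove it by the small ball method [15].

**Lemma 4.2.** *There is $c_1>0$ such that a matrix $Y$ at level $\theta_0$ satisfies, with probability at least $1-2e^{-c_1n}$,*

$$\|Y\|_F^2\le2n^2,\qquad \|z\|_1^2+\|Yz\|^2\ge c_1n\|z\|^2\quad\text{for all }z\in\mathbb R^n. \tag{9}$$

**Proof.** The first bound is a chi-square tail estimate. For the second, put $\eta=(\theta_0/192)^2$. It suffices to consider the set $S_\eta$ of unit vectors with $\|z\|_1\le\eta\sqrt n$.

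Let $\psi(t)=\min\{|t|,1\}$, so that $\mathbb E\psi(Y_i^Tz)\ge\theta_0/4$ for unit $z$. Let $v=\sum_i\pm Y_i$ with independent random signs. Then $\mathbb Ev_j^4\le3n^2$. Splitting the entries of $v$ at the threshold $\sqrt{n/\eta}$ gives

$$\mathbb E\sup_{z\in S_\eta}|v^Tz|\le(1+\sqrt3)n\sqrt\eta\le3n\sqrt\eta.$$

By symmetrization and the contraction principle,

$$\mathbb E\sup_{z\in S_\eta}\Big|\sum_i\big(\psi(Y_i^Tz)-\mathbb E\psi(Y_i^Tz)\big)\Big|\le12n\sqrt\eta=\theta_0n/16.$$

By the bounded differences inequality, this supremum is at most $\theta_0n/8$ except with probability $e^{-\theta_0^2n/128}$. In that case $\|Yz\|_1\ge\theta_0n/8$ on $S_\eta$, and hence $\|Yz\|^2\ge\theta_0^2n/64$. □

Call $Y$ *good* if (9) holds. Let $q\ge50$ and $D$ be integers, and suppose that

$$k=\lfloor n/q\rfloor,\qquad \mu=k/q,\qquad 1\le D\le\mu. \tag{10}$$

Then $k\ge q$ and $n/2\le kq\le n$.

Split the first $kq$ coordinates into $k$ blocks of length $q$. Let $X_0\subseteq\{0,1\}^n$ consist of the vectors with exactly one 1 in each block and zeros elsewhere. Expectations over $x$ will be uniform on $X_0$. The mean $\bar x$ satisfies $\|\bar x\|_1=k$ and $\|\bar x\|^2=\mu$.

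To $Y$ we associate the instance of (RTLS) with $n+2$ equations and numerator

$$f_Y(x)=(\mathbf 1^Tx)^2+\|Y(x-\bar x)\|^2+k^2.$$

Let $Y$ be good, $x\ge0$ and $z=x-\bar x$. Since $\|z\|_1\le\mathbf 1^Tx+k$, inequality (9) gives $c_1n\|z\|^2\le2f_Y(x)$. Also $\mu=k^2/(kq)\le2f_Y(x)/n$. Thus

$$\|x\|^2+1\le2\|z\|^2+3\mu\le(4/c_1+6)f_Y(x)/n.$$

Since $X\subseteq\mathbb R^n_+$, we conclude that

$$\mathrm{val(RTLS)}\ge c_2n\qquad\text{for every good }Y. \tag{11}$$

### 4.3. Planting a Solution

For $x\in X_0$ put $z=x-\bar x$, so that $\|z\|^2=k(1-1/q)$. The *planted law* at level $\theta$ is obtained by drawing the nonzero rows from $N(0,I-zz^T/k)$. Its density with respect to the original law is

$$H_x(Y)=\prod_i(1+h_x(Y_i)),$$

where $h_x(0)=0$ and $h_x$ has mean zero. Erasing rows as in the definition of $T_s$ maps the planted law at level $\theta e^s$ to the planted law at level $\theta$.

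**Lemma 4.3.** *Assume (10) and $\theta\le1/16$. For $x,x'\in X_0$,*

$$0\le\langle H_x^{\le D},H_{x'}^{\le D}\rangle\le e^{k/4}.$$

*For independent uniform $x,x'$, the mean of this inner product is at most $5$.*

**Proof.** Put $\omega=z^Tz'=x^Tx'-\mu$. The standard Gaussian integral for two densities with covariances $I+\Sigma$ and $I+\Sigma'$ has the value $\det(I-\Sigma\Sigma')^{-1/2}$. It gives

$$\langle h_x,h_{x'}\rangle=\theta\kappa,\qquad \kappa=(1-\omega^2/k^2)^{-1/2}-1.$$

Therefore

$$\langle H_x^{\le D},H_{x'}^{\le D}\rangle=\sum_{j=0}^D\binom nj(\theta\kappa)^j. \tag{12}$$

Since $|\omega|\le k(1-1/q)$, we have $0\le\kappa\le\sqrt q$. So (12) is at most

$$(en\sqrt q/D)^D\le(en\sqrt q/\mu)^\mu\le(2eq^{5/2})^{k/q}\le e^{k/4},$$

where the last step uses $q\ge50$.

The variable $x^Tx'$ is binomial with mean $\mu$. Hence $\mathbb Ee^{a\omega}\le e^{\mu a^2}$ for $|a|\le1$. Taking $a=\pm1$ gives $\mathbb P(|\omega|>k/2)\le2e^{-k/4}$, so this event contributes at most 2 to the mean of (12).

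Outside this event, $\kappa\le\omega^2/k^2$. For $1\le j\le D$, use the inequality $\omega^{2j}\le(2j/(ea))^{2j}(e^{a\omega}+e^{-a\omega})$ with $a=\sqrt{j/\mu}$. It gives $\mathbb E\omega^{2j}\le2(4j\mu/e)^j$. Consequently,

$$\binom nj\theta^j\,\mathbb E(\omega/k)^{2j}\le2\Big(\frac{4\theta n}{kq}\Big)^j\le2\cdot2^{-j}.$$

Summing over $j\ge1$ and adding the term $j=0$ contributes at most 3. □

### 4.4. The Main Result

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. If $\{0,1\}^n\subseteq X\subseteq\mathbb R^n_+$ and $X$ has a semidefinite relaxation of size $R$ and factor $\Gamma$, in the sense of Definition 2.1, then*

$$\Gamma\ge\sqrt{n/L}\;e^{-C\sqrt{\ln L}},\qquad L=\ln(8nR).$$

**Proof.** Put $J=2L$, and let $D$ be the integer part of the degree bound in Theorem 3.4. It suffices to prove $\Gamma\ge c\sqrt{n/D}$.

Let $q=\lfloor\sqrt{n/(2D)}\rfloor$. Since $\Gamma\ge1$, we may assume that $q$, and hence $n$, exceeds any prescribed absolute constant. Then (10) holds. Suppose, for a contradiction, that $\Gamma\le c_2q/4$.

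For $x\in X_0$ define

$$S(Y,x)=\frac{f_Y(x)}{\|x\|^2+1}-4k=\frac{2k^2+\|Yz\|^2}{k+1}-4k.$$

If $Y$ is good, then by (11) the relaxation has value at least $c_2n/\Gamma\ge4k$. Also $S(Y,x)\le3n^2$ by (9). Apply Lemma 4.1 for good $Y$, and put $F(Y)=0$ otherwise. We obtain a positive function $F$ at level $\theta_0$ with

$$\mathrm{Tr}(F(Y)B(x))=S(Y,x)\,1_{\{Y\text{ good}\}},\qquad \mathrm{Tr}F\le3n^2.$$

For a scalar function $G(Y,x)$ at level $\theta$, define

$$\mathcal E_\theta(G)=\mathbb E_x\langle H_x^{\le D},G(\cdot,x)\rangle=\mathbb E_x\langle H_x,G(\cdot,x)^{\le D}\rangle.$$

This is the planted expectation of the truncation of $G$ to degree $D$ in $Y$. We estimate $\mathcal E_{\theta_0}(\mathrm{Tr}FB)$ in two ways.

*Upper estimate.* The function $S$ has degree one in $Y$. Under the planted law, $\mathbb E\|Yz\|^2=\theta_0n\|z\|^2/q\le k^2$. Hence

$$\mathcal E_{\theta_0}(S)\le3k-4k=-k.$$

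Under the original law, $\|S(\cdot,x)\|_4\le Cn$. Lemmas 4.2 and 4.3 and Hölder's inequality give

$$|\mathcal E_{\theta_0}(S\,1_{\{Y\text{ not good}\}})|\le Cn\,e^{k/8}e^{-c_1n/4}\le1,$$

because $k\le n/q$ and $q$ is large. Therefore

$$\mathcal E_{\theta_0}(\mathrm{Tr}FB)\le-1. \tag{13}$$

*Lower estimate.* Write $T=T_{3s_*}$. By (3), $T$ commutes with truncation. Erasure also maps planted laws to planted laws. Thus

$$\mathcal E_{\theta_0}(\mathrm{Tr}FB)=\mathcal E_{\theta_1}(\mathrm{Tr}((TF)B)).$$

Theorem 3.4, applied to $F/(3n^2)$, provides a positive $Q$ of degree at most $D$ with $\|TF-Q\|\le3n^2e^{-J}$. Truncation leaves $Q$ unchanged. So $\mathcal E_{\theta_1}(\mathrm{Tr}QB)$ is a true expectation of a nonnegative quantity, and is nonnegative.

Put $\Xi(Y)=\mathbb E_x[H_x^{\le D}(Y)B(x)]$, at level $\theta_1$. By Lemmas 4.1 and 4.3,

$$\|\Xi\|^2=\mathbb E_{x,x'}\big[\mathrm{Tr}(B(x)B(x'))\langle H_x^{\le D},H_{x'}^{\le D}\rangle\big]\le5(R+1)^2.$$

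The Cauchy–Schwarz inequality now gives

$$\mathcal E_{\theta_0}(\mathrm{Tr}FB)\ge-\|TF-Q\|\,\|\Xi\|\ge-\frac{3\sqrt5\,n^2(R+1)}{(8nR)^2}>-1.$$

This contradicts (13). Hence $\Gamma>c_2q/4\ge c\sqrt{n/D}$. □

## 5. Algorithmic and Modeling Consequences

### 5.1. Relaxations That Nearly Attain the Bound

Let $X\subseteq\mathbb R^n_+$ be a nonempty polyhedron given by $p$ inequalities $a_i^Tw\ge0$, where $w=(x^T,1)^T$. Put $N=n+1$ and

$$K=\{w\in\mathbb R^N:w_N\ge0,\ a_i^Tw\ge0,\ i=1,\dots,p\}.$$

This cone is the closure of the cone generated by $X\times\{1\}$. So $w^TMw\ge\mathrm{val(RTLS)}\|w\|^2$ on $K$.

Let $\mathcal C$ be the cone of positive semidefinite matrices whose columns lie in $K$, and put

$$\mathcal K_0=\{W\in\mathcal C:\mathrm{Tr}W=1\}.$$

The conditions on the columns are product constraints of the reformulation-linearization type [18].

For $1\le\ell\le N$ and an ordered $\ell$-tuple $\sigma$ of distinct indices, let $\mathcal C_\sigma$ consist of the matrices $W\in\mathcal C$ with

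$$W_{\sigma_a j}\ge W_{jj}\qquad\text{for }1\le a\le\ell\text{ and }j\notin\{\sigma_1,\dots,\sigma_a\}.$$

Let $\mathcal K_\ell$ be the set of sums $\sum_\sigma W^\sigma$ of trace one, with $W^\sigma\in\mathcal C_\sigma$.

**Theorem 5.1.** *For a nonempty polyhedron $X\subseteq\mathbb R^n_+$ as above:*

*(i) $\mathcal K_0$ is a relaxation of size at most $N(p+2)$ and factor $\sqrt N$.*

*(ii) For $1\le\ell\le N$, $\mathcal K_\ell$ is a relaxation of size at most $N^{\ell+1}(p+\ell+2)$ and factor $\sqrt{N/\ell+\ln\ell}$.*

**Proof.** For $x\in X$ the vector $w$ is nonnegative, so $W(x)\in\mathcal C$. Moreover, $W(x)\in\mathcal C_\sigma$ when $\sigma$ lists the $\ell$ largest entries of $w$ in decreasing order. The size bounds follow by counting constraints.

Let $0\ne W\in\mathcal C$. Let $v\ge\mathrm{val(RTLS)}$ be the least value of $w^TMw/\|w\|^2$ over the nonzero columns $w$ of $W$. Summing over the columns,

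$$v\|W\|_F^2\le\mathrm{Tr}(MW^2)\le\lambda_{\max}(W)\mathrm{Tr}(MW)\le\|W\|_F\mathrm{Tr}(MW).$$

Hence

$$\mathrm{Tr}(MW)\ge v\|W\|_F. \tag{14}$$

Since $\mathrm{Tr}W\le\sqrt N\|W\|_F$, this proves (i).

If $W\in\mathcal C_\sigma$, then column $\sigma_a$ has at least $a$ entries that are no smaller than its diagonal entry. Every column outside $\sigma$ has at least $\ell$ such entries. By the Cauchy–Schwarz inequality,

$$(\mathrm{Tr}W)^2\le\Big(\sum_{a=1}^\ell\frac1a+\frac{N-\ell}\ell\Big)\|W\|_F^2\le\Big(\frac N\ell+\ln\ell\Big)\|W\|_F^2.$$

Combining this with (14) and summing over $\sigma$ proves (ii). □

**Remark 5.2.** If $X$ is bounded, every nonzero column has a positive last entry. Dividing the best column of an optimal solution by that entry gives a point of $X$ whose value is within the stated factor of the relaxation. For $\mathcal K_\ell$, the best column is chosen among all the matrices $W^\sigma$.

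### 5.2. Modeling of the Box

For $X=[0,u]^n$, the relaxation $\mathcal K_0$ is the SDR of [4] for the representation

$$0\le x_i\le u,\qquad x_ix_j\ge0,\qquad x_j(u-x_i)\ge0\qquad(1\le i,j\le n). \tag{15}$$

**Corollary 5.3.** *Let $X=[0,u]^n$ with $u\ge1$, or $X=\mathbb R^n_+$. The following hold as $n\to\infty$.*

*(i) The relaxation $\mathcal K_0$ has factor $\sqrt{n+1}$. Every relaxation of polynomial size has factor at least $\sqrt n/(\ln n)^{1/2+o(1)}$.*

*(ii) For fixed $0<\gamma<1/2$, the least size of a relaxation with factor $n^\gamma$ is $\exp(n^{1-2\gamma+o(1)})$.*

**Proof.** The lower bounds follow from Theorem 4.4. The upper bounds follow from Theorem 5.1, with $\ell=\lceil2Nn^{-2\gamma}\rceil$ in (ii). □

Thus adding polynomially many data independent cuts or auxiliary variables cannot improve the worst case guarantee of (15) by more than $(\ln n)^{1/2+o(1)}$. Likewise, the moment hierarchy needs level at least $n^{1-2\gamma-o(1)}$ to reach the factor $n^\gamma$.

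The case $X=\{0,1\}^n$ strengthens the bound $2^{\Omega(n^{2/13})}$ of [14].

**Corollary 5.4.** *For large $n$, every exact semidefinite lift of the correlation polytope $\mathrm{conv}\{xx^T:x\in\{0,1\}^n\}$ has size at least $\exp(ne^{-C\sqrt{\ln n}})$.*

**Proof.** The polytope is affinely isomorphic to $\mathrm{conv}\{ww^T:x\in\{0,1\}^n\}$. Since it is bounded, homogenizing a lift of size $R$ gives a lift of size $R+1$ of the cone that it generates. Imposing $\mathrm{Tr}W=1$ gives a relaxation for $X=\{0,1\}^n$ with factor one. Now apply Theorem 4.4. □

**Remark 5.5.** Theorem 4.4 concerns the worst case, so it does not conflict with the frequent exactness observed in the simulations of [4]. Its proof uses $X\subseteq\mathbb R^n_+$, and it makes no claim about the centered box $[-1,1]^n$ used in those simulations. It also does not cover relaxations whose constraints are built from $(A,b)$.
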